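# A SHORT PROOF OF PANG'S THEOREM ON POSITIVE DIAGONAL PIVOTS IN PORTFOLIO SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang showed that the parametric principal pivoting algorithm meets only positive diagonal pivots on the optimality conditions of a strictly convex quadratic program with nonnegative variables and nonnegative right-hand side, when the parameter is added to the linear objective coefficients. We prove this by comparing coefficients in a single equation. We also prove finite termination under nondegeneracy and, without that assumption, when ties are broken by least index or lexicographically.

---

Consider an investor who may borrow or lend at a fixed rate and who holds risky assets subject to linear restrictions. Under the usual assumptions of concave utility and normal returns, Lintner [10] and Ziemba et al. [16] reduced the choice among the risky assets to maximizing the ratio of expected excess return to standard deviation.

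In [13], Pang converted this fractional program into a linear complementarity problem and solved it by the parametric version (Cottle [6]) of Graves' principal pivoting algorithm [8]. The matrix of the problem has a zero diagonal block, so one would expect 2 × 2 pivots to be needed. The main theorem of [13], stated there as Theorem 2 and in general form in the Appendix, says that they never are: each diagonal pivot entry is positive. Its proof inverts the basis matrix in closed form and then examines four kinds of pivot row.

The purpose of this note is to replace that proof by one observation. A row of the current tableau is a linear combination of the original equations. If ξ is the vector of multipliers of the first block of equations and F is the Hessian, then

$$\text{diagonal entry of the row}=\xi^TF\xi,\qquad \text{coefficient of the parameter}=e^T\xi .$$

The ratio test selects a row in which the second number is positive. So ξ ≠ 0, and the first number is positive too.

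Section 1 recalls the link with portfolio selection. Section 2, which can be read on its own, states and proves the main theorem. Section 3 compares the proof with earlier ones, and the Appendix deals with ties in the ratio test. No result from the literature is used in the proofs beyond elementary linear algebra.

## 1. THE COMPLEMENTARITY FORMULATION

Let V be a symmetric positive definite covariance matrix, μ the vector of expected excess returns, and e the vector of ones. Write $\|t\|=(t^TVt)^{1/2}$. The fractional program is

$$\text{maximize }\ \mu^Tt/\|t\|\quad\text{subject to}\quad e^Tt=1,\quad Ct\le d,\quad t\ge0. \tag{1}$$

With $A=C-de^T$, the associated complementarity problem is

$$u=-\mu+Vx+A^Ty\ge0,\quad v=-Ax\ge0,\quad x\ge 0,\quad y\ge0,\quad u^Tx=v^Ty=0. \tag{2}$$

**Theorem 1** (Pang [13]). *Suppose that $\mu^Tt>0$ for some feasible point t of (1). Then (1) has a unique optimal solution $t^*$, problem (2) is solvable, and every solution of (2) satisfies*

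$$t^*=x/e^Tx,\qquad x=(\mu^Tt^*/\|t^*\|^2)\,t^*.$$

**Remark.** The one-to-one correspondence asserted in [13] must be read as one between $t^*$ and x. The vector y need not be unique. For example, the redundant restriction $e^Tt\le1$ gives a zero row of A, whose multiplier may be any nonnegative number.

**Proof of the theorem.** Theorem 2 below supplies a solution of (2). Take any solution. For every $t\ge0$ with $At\le0$,

$$\mu^Tt=x^TVt+y^TAt-u^Tt\le x^TVt\le\|x\|\,\|t\|,$$

and by complementarity equality holds throughout at $t=x$. The feasible points of (1) are the vectors t of this kind with $e^Tt=1$. The hypothesis therefore forces $x\ne0$, and $x/e^Tx$ is optimal with value $\|x\|$. Any optimal point gives equality in the Cauchy–Schwarz inequality, so it is proportional to x and equals $x/e^Tx$. The formula for x follows from $\mu^Tx=\|x\|^2$. ∎

## 2. THE POSITIVITY OF THE PIVOTS

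The general problem of [13] is to find $w,z\ge0$ with $w^Tz=0$ and

$$w=r+\lambda s+Mz,\qquad r=\begin{pmatrix}q\\ b\end{pmatrix},\quad s=\begin{pmatrix}e\\0\end{pmatrix},\quad M=\begin{pmatrix}F&A^T\\-A&0\end{pmatrix}, \tag{3}$$

where F is n × n and A is m × n. Problem (2) is the case $F=V$, $q=-\mu$, $b=0$, $\lambda=0$.

The algorithm keeps the equations (3) in a *canonical form*

$$\bar w=\bar r+\lambda\bar s+\bar M\bar z,\qquad \{\bar w_i,\bar z_i\}=\{w_i,z_i\}\ \text{ for each } i. \tag{4}$$

The variables $\bar w_i$ are *basic*, and the *basic solution* at λ is obtained by setting $\bar z=0$.

**Algorithm.**

**Step 0** (Start). Take (3) as the canonical form.

**Step 1** (Critical value). Compute $\bar\lambda=\max\{-\bar r_i/\bar s_i:\ \bar s_i>0\}$, with $\max\emptyset=-\infty$. If $\bar\lambda\le0$, stop and return the basic solution at $\lambda=0$. Otherwise choose a maximizing index k.

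**Step 2** (Pivot). If $\bar m_{kk}\neq0$, solve the k-th equation for $\bar z_k$, substitute in the others, and return to Step 1. (If $\bar m_{kk}=0$, Graves' algorithm calls for a 2 × 2 pivot.)

A pivot consists of elementary row operations. Hence there is a nonsingular matrix P, the inverse of the basis matrix, such that

$$\bar w-\bar r-\lambda\bar s-\bar M\bar z=P\,(w-r-\lambda s-Mz) \tag{5}$$

identically in w, z and λ. In particular, the choice of basic variables determines the canonical form.

**Theorem 2.** *Let F be positive definite, let A and q be arbitrary, and let $b\ge0$.*

*(a) Every diagonal pivot entry $\bar m_{kk}$ is positive, however ties in Step 1 are broken.*

*(b) The algorithm stops after finitely many pivots with a solution for $\lambda=0$ under any one of the following conditions:*

1. *successive critical values are distinct (nondegeneracy);*
2. *k is always the least maximizing index;*
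3. *k always maximizes the vector $-(\bar r_i,P_i)/\bar s_i$ lexicographically over the rows with $\bar s_i>0$, where $P_i$ is the i-th row of P.*

**Remark 1.** Pang assumes that F is symmetric. We need only $\xi^TF\xi>0$ for $\xi\ne0$.

**Remark 2.** For termination, [13] assumes nondegenerate pivots and refers to [8] for the degenerate case. Conditions 2 and 3 make that case explicit. We do not assert termination for arbitrary tie-breaking.

**Proof of the theorem.** (a) With $p^T=P_k$, row k of (5) reads

$$\bar w_k-\bar r_k-\lambda\bar s_k-\sum_j\bar m_{kj}\bar z_j=p^T(w-r-\lambda s-Mz).$$

On each side, multiply the coefficient of $w_i$ by that of $z_i$ and sum over i. The right side gives $-p^TMp$. The left side gives $-\bar m_{kk}$, because $\bar w_k$ is the only basic variable in it. Compare also the coefficients of λ. Splitting $p=(\xi,\eta)$ as in (3), we obtain

$$\boxed{\ \bar m_{kk}=p^TMp=\xi^TF\xi,\qquad \bar s_k=p^Ts=e^T\xi .\ } \tag{6}$$

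Step 1 chose k with $\bar s_k>0$. Thus $\xi\ne0$, and so $\bar m_{kk}>0$.

(b) Call a form *feasible at* λ if $\bar r+\lambda\bar s\ge0$. The initial form is feasible at all large λ, since $b\ge0$. If a form is feasible at some $\lambda'>0$, then $\bar\lambda\le\lambda'$, and the form is feasible for $\bar\lambda\le\lambda\le\lambda'$. If $\bar\lambda\le0$, the point returned is therefore a solution. Otherwise the pivot exchanges two variables that both vanish at $\bar\lambda$. The basic solution at $\bar\lambda$ is then unchanged, and the new form is feasible there.

By induction, the critical values never increase and the algorithm can stop only with a solution. Under condition 1 they decrease strictly, so none of the finitely many bases recurs. Conditions 2 and 3 are treated in the Appendix. ∎

## 3. A COMPARISON WITH EARLIER ARGUMENTS

The proof in [13] uses a rank criterion for the bordered basis matrix, an explicit formula for its inverse, the semidefiniteness of one block of that inverse, and a Schur complement. These are applied separately to the four kinds of basic variable.

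A shorter route is offered by the theory of active-set methods (see Best [1] and Nocedal and Wright [12, Chapter 16]). One shows that a basis is nonsingular exactly when its active constraints are linearly independent. One then checks that independence survives both the removal of a constraint and the addition of a blocking one. This makes the pivot entry nonzero, and a separate semidefiniteness argument gives its sign. A related exclusion of 2 × 2 pivots, for the symmetric semidefinite matrices of a spatial equilibrium model, is due to Pang and Lee [14]; this attribution is from memory.

The closest antecedent of (6) is the classical proof that principal pivoting preserves positive semidefiniteness (see Cottle [5]). It expresses $\bar m_{kk}$ as the value of the quadratic form on the direction given by the k-th *column* of the tableau. Forsgren, Gill and Wong [7, Proposition 2.2] state this identity for quadratic programs, and they analyze the case of a zero value in their Propositions 2.3 and 2.4. The first half of (6) is the transposed form of that known identity.

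The simplification lies in using the *row*. The same vector p then gives both the pivot entry and the number that the ratio test has just found to be positive. Part (a) thus needs no inverse formula, no rank condition, no property carried from one pivot to the next, and no distinction of cases.

## APPENDIX

We complete the proof of Theorem 2(b). The two arguments below are independent, and either one yields a finite algorithm for all data allowed in the theorem.

Both follow classical patterns. Least-index rules go back to Murty [11] and Bland [2], and were developed for semidefinite problems by Chang [3] and by Klafszky and Terlaky [9], among others. Schmelzer [15] recently proved such a rule finite for the critical line algorithm when the active constraints are linearly independent; no such hypothesis is needed for (3). The perturbation device is that of Charnes [4].

**Condition 2 (least index).** Suppose that the algorithm does not stop. Since each basis determines the next, the bases eventually cycle. Along the cycle the critical value $\bar\lambda$ is constant, and hence so is the basic solution at $\bar\lambda$. Let J be the set of pivot indices in the cycle, and let $k=\max J$. For $i\in J$, both $w_i$ and $z_i$ vanish in this solution, since each is nonbasic at some stage.

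The cycle contains a basis at which $w_k$ is chosen to leave and another at which $z_k$ is chosen to leave. Let $(f,g)$ and $(f',g')$ be the derivatives with respect to λ of their respective basic solutions $(w,z)$. By (3), $f-f'=M(g-g')$. Consider the products $(f_i-f_i')(g_i-g_i')$.

- For $i\notin J$ the product is zero, because the same variable is nonbasic in both bases.
- For $i\in J$ with $i<k$, none of $f_i,g_i,f'_i,g'_i$ is positive, or i would have been a smaller maximizing index. Since $f_ig_i=f_i'g_i'=0$, the product equals $-f_ig_i'-f_i'g_i\le0$.
- For $i=k$ the product is $-f_kg_k'<0$.

Summing gives $(g-g')^TM(g-g')<0$. This is impossible, since $p^TMp=\xi^TF\xi\ge0$ for every vector $p=(\xi,\eta)$. ∎

**Condition 3 (lexicographic rule).** Add $(\varepsilon,\varepsilon^2,\dots,\varepsilon^{n+m})^T$ to r. For each basis this leaves P, $\bar s$ and $\bar M$ unchanged and adds $\sum_jP_{ij}\varepsilon^j$ to $\bar r_i$. The rows of P are nonzero and no two are proportional, and there are finitely many bases. We may therefore fix $\varepsilon>0$ so small that, in every canonical form:

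- no two perturbed basic variables vanish at the same λ;
- the perturbed ratios are ordered as the vectors in condition 3, and positive ratios remain positive.

The pivots made under condition 3 are then an initial segment of those made on the perturbed problem, which also satisfies the hypotheses of Theorem 2.

After a pivot at $\bar\lambda$ in the perturbed problem, the entering variable is the only basic variable that vanishes at $\bar\lambda$. Its coefficient of λ is $-\bar s_k/\bar m_{kk}$, which is negative by part (a), so it takes no part in the next ratio test. The next critical value is therefore strictly smaller. Condition 1 thus holds for the perturbed problem, and both runs are finite. ∎
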